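# On the Optimal Rates of Intra-/Inter-class Diversity for Supervised Pre-training

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wang, Hu, Koh and Ratner bound the downstream excess risk of a model pre-trained on $K$ random classes with $n$ examples each. Their pre-training term is $G/\sqrt n$, where $G$ is the Gaussian complexity of all $K$ logits together. Under weaker assumptions, we replace it by $\min\{G,\Gamma\sqrt{1+B}\}/\sqrt{nK}$. Here $\Gamma\le G$ involves only one logit per example, and $B$ is the oscillation of the loss. The gain is always at least of order $\sqrt K$, and it is of order $K$ for bounded linear heads. The main tool is a contraction inequality for cross-entropy whose factor $\sqrt{1+B}$ depends on neither the number of classes nor the sample size. The rate, including this factor, is minimax optimal when $B=O(\log K)$. We also show that the minimax rate with linear heads is $n^{-1/2}+K^{-1/2}$, so no pre-training algorithm can avoid the diversity trade-off.

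## 1 Introduction

A budget of $N$ labeled examples can be spent on many classes or on many examples per class. Zhang et al. [1] observed that downstream accuracy peaks between these extremes. They modeled the dataset by drawing $K$ classes and then $n=N/K$ examples from each. Their main result (Theorem 3.1 in [1]) is a risk bound with leading terms $n^{-1/2}$ and $K^{-1/2}$. Minimizing it suggests $K\propto\sqrt N$.

This conclusion treats the complexity of the model as independent of $K$. We show that in that case the $n^{-1/2}$ term can be removed. For ordinary linear heads, on the other hand, the complexity grows linearly in $K$, and the bound of [1] is vacuous at $K\propto\sqrt N$. A sharp analysis therefore needs a different measure of complexity, and a proof of a trade-off needs a lower bound.

We prove the following.

- **A stronger risk bound** for the same algorithm and sampling process (Theorem 3.1).
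- **An optimal contraction inequality for cross-entropy** (Theorem 3.2). Covering arguments [4, 5, 6] lose polylogarithmic factors such as $\log^{3/2}(NK)$. Our factor is $O(\sqrt{1+B})$, and it never exceeds $O(\sqrt{\log K}\log(eN))$.
- **Matching lower bounds** for all pre-training algorithms (Theorems 4.1 and 4.2). With linear heads, even an unlimited number of classes cannot make up for a small $n$.

## 2 Preliminary Observations

Throughout, $\gamma$ with any indices denotes independent standard Gaussian variables. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to absolute constants, and every task has at least two classes. For a class $\mathcal G$ of maps $\mathcal X\to\mathbb R^K$, the complexity used in [1] is

$$G(\mathcal G)=\sup_{m,Q}\frac1{\sqrt m}\,\mathbb E\sup_{g\in\mathcal G}\sum_{i\le m}\sum_{j\le K}\gamma_{ij}\,g_j(x_i),\qquad x_i\overset{\text{iid}}{\sim}Q .$$

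**This complexity charges every example for every label.** Let $g_j(x)=\langle w_j,h(x)\rangle$, with each $w_j$ ranging over the ball of radius $\beta$. If $\|h(x)\|=R$ for some $x$, then $m=1$ already gives $G\ge\sqrt{2/\pi}\,\beta RK$. Following the idea of treating input-label pairs as points [4], we use instead

$$\Gamma(\mathcal G)=\sup_m\ \sup_{(x_i,j_i)_{i\le m}}\frac1{\sqrt m}\,\mathbb E\sup_{g\in\mathcal G}\sum_{i\le m}\gamma_i\,g_{j_i}(x_i).$$

**A uniform loss bound must grow with $K$.** Write $\ell(z,y)=\log\sum_je^{z_j}-z_y$ for the cross-entropy. The condition $\ell\le M_\ell$ in [1] forces $M_\ell\ge\log K$. We use the oscillation

$$B(\mathcal G)=\sup_{g,g'\in\mathcal G}\ \sup_{x,y}\,|\ell(g(x),y)-\ell(g'(x),y)|.$$

We always have $\Gamma\le G$, $B\le M_\ell$ and $B\lesssim\Gamma$ (Lemma A.1).

**The dependence on $B$ matters.** A direct Gaussian comparison bounds the complexity of the loss class by $e^{O(B)}\Gamma$. But a linear head needs logits of order $\log K$ to predict confidently, and then $e^{O(B)}$ is a power of $K$. Most of our proof is devoted to replacing this factor by $\sqrt{1+B}$.

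## 3 Theoretical Understanding

We recall the model of [1], state the new bound, and then examine what it says about the number of classes.

### 3.1 Setup and notations

**Dataset.** Class distributions $\mathcal P=(\mathcal P_1,\dots,\mathcal P_K)$ are drawn i.i.d. from a distribution $\mathcal D$. The pre-training set $S^p$ contains $n$ independent inputs from each $\mathcal P_j$, labeled $j$, so $N=nK$. This is data generation process 1 of [1]. The downstream set $S^d$ is an independent i.i.d. sample of size $\tilde N$ from a $\tilde K$-class distribution $\tilde{\mathcal P}$.

**Model.** Let $\mathcal H$ be the feature extractors, $\mathcal F$ the pre-training heads and $\tilde{\mathcal F}$ the downstream heads. Minimizing the empirical cross-entropy on $S^p$ over $\mathcal F\circ\mathcal H$ gives an extractor $\hat h$. Minimizing it on $S^d$ over $\tilde{\mathcal F}\circ\hat h$ gives a head $\hat f$. As in [1], we take minimizers to exist and suprema to be measurable.

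**Risks.** Put $\mathcal R_p(g)=K^{-1}\sum_j\mathbb E_{x\sim\mathcal P_j}\ell(g(x),j)$ and $\mathcal R_d(g)=\mathbb E_{\tilde{\mathcal P}}\,\ell(g(x),y)$. For an extractor $h$, let $\mathcal R_p(h)$ and $\mathcal R_d(h)$ be the risks with the best head in $\mathcal F$ and $\tilde{\mathcal F}$, respectively. The excess risks are

$$\mathcal E_p(\cdot)=\mathcal R_p(\cdot)-\min_{h\in\mathcal H}\mathcal R_p(h),\qquad \mathcal E_d(\cdot)=\mathcal R_d(\cdot)-\min_{h\in\mathcal H}\mathcal R_d(h).$$

**Assumption 1.** $\Gamma(\mathcal F\circ\mathcal H)$ and $\sup_h\Gamma(\tilde{\mathcal F}\circ h)$ are finite.

This is implied by Assumption 1 of [1], and it does not require a bounded loss.

### 3.2 A sharp bound on the impact of the two diversities

We keep the transfer assumption of [1]. It is needed only for class distributions in a fixed set of $\mathcal D$-measure one.

**Assumption 2.** There are $\nu_0(\mathcal P),\nu_1(\mathcal P)\ge0$ such that
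$$\mathcal E_d(h)\le\nu_1(\mathcal P)\,\mathcal E_p(h)+\nu_0(\mathcal P)\qquad\text{for all }h\in\mathcal H.$$
For $a\in\{0,1\}$, replacing one class changes $\nu_a(\mathcal P)$ by at most $M_a/K$, and $|\mathbb E\nu_a(\mathcal P)-\nu_a(\mathcal D)|\le C_a/\sqrt K$ for some number $\nu_a(\mathcal D)$.

For a class $\mathcal G$ with $K$ outputs and parameters $G,\Gamma,B$, define

$$\Lambda_m(\mathcal G)=\min\{G,\ \kappa\,\Gamma\},\qquad \kappa=\sqrt{1+\min\{B,\log K\}}\ \log\Big(e+\min\Big\{\frac B{\log K},\,m\Big\}\Big).$$

We always have $\kappa\lesssim\sqrt{1+B}$, and $\kappa\asymp\sqrt{1+B}$ when $B\lesssim\log K$. For the pre-training task, write $\Lambda=\Lambda_N(\mathcal F\circ\mathcal H)$ and $B=B(\mathcal F\circ\mathcal H)$. For the downstream task, write $\tilde\Lambda=\sup_h\Lambda_{\tilde N}(\tilde{\mathcal F}\circ h)$ and $\tilde B=\sup_hB(\tilde{\mathcal F}\circ h)$.

> **Theorem 3.1.** Suppose Assumptions 1 and 2 hold, and let $s_\delta=\sqrt{\log(4/\delta)/2}$. With probability at least $1-\delta$,
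> $$\mathcal E_d(\hat f\circ\hat h)\le C\Big(\nu_1(\mathcal D)+\frac{C_1+M_1s_\delta}{\sqrt K}\Big)\frac{\Lambda+Bs_\delta}{\sqrt{nK}}+\nu_0(\mathcal D)+\frac{C_0+M_0s_\delta}{\sqrt K}+C\,\frac{\tilde\Lambda+\tilde Bs_\delta}{\sqrt{\tilde N}}.$$
> Moreover, $\mathbb E[\mathcal E_p(\hat h)\mid\mathcal P]\le C\Lambda/\sqrt{nK}$.

Up to absolute constants, the bound of [1] has $(G+M_\ell s_\delta)/\sqrt n$ in place of $(\Lambda+Bs_\delta)/\sqrt{nK}$. Its last term also pays for the complexity of $\mathcal H$, which ours does not. The theorem rests on the following inequality.

> **Theorem 3.2.** For every class $\mathcal G$ with $\Gamma(\mathcal G)<\infty$ and all examples $(x_i,y_i)_{i\le m}$,
> $$\frac1{\sqrt m}\,\mathbb E\sup_{g\in\mathcal G}\sum_{i\le m}\gamma_i\,\ell(g(x_i),y_i)\ \lesssim\ \Lambda_m(\mathcal G)\ \lesssim\ \Gamma(\mathcal G)\sqrt{1+B(\mathcal G)}.$$

All proofs are in Appendix A.2. The proof of Theorem 3.2 has two parts. At coarse scales, we show that $k$ labels sampled from a softmax model reveal only $O(\Gamma\sqrt k)$ nats about it, whatever the value of $K$. This limits how many examples the loss class can shatter. At fine scales, we linearize the loss repeatedly, so that the chaining sum converges geometrically.

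### 3.3 Balancing the diversities: linear heads

A model has *linear heads* if $\mathcal F=\{z\mapsto(\langle w_j,z\rangle)_{j\le K}:w_1,\dots,w_K\in W\}$, where $W$ lies in the ball of radius $\beta$, and $\|h(x)\|\le R$ for all $h$ and $x$.

> **Corollary 3.3.** For linear heads, $B\le4\beta R$ and
> $$\frac{\Lambda}{\sqrt N}\lesssim\beta\sqrt{1+\beta R}\,\Big(\frac R{\sqrt n}+\frac{G(\mathcal H)}{\sqrt N}\Big).$$

Theorem 3.1 then takes the form

$$U=\frac{A_1}{\sqrt n}+\frac{A_2}{\sqrt K}+\frac{A_3}{\sqrt N}+A_4,$$

with coefficients independent of $n$ and $K$. This is the formula proposed in [1], whose theorem gives only $K/\sqrt n$ for the first term when $W$ is a ball. For fixed $N$, the minimizing ratio is $K/n=A_2^2/A_1^2$. The backbone complexity $G(\mathcal H)$ enters only $A_3$, so it does not affect this ratio.

### 3.4 When no balance is needed: complexity independent of $K$

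Suppose instead that $G(\mathcal F\circ\mathcal H)$ is bounded independently of $K$, as in the simplification made in [1]. Then so are $\Lambda$ and $B$, and Theorem 3.1 becomes

$$U=\frac{A_2}{\sqrt K}+\frac{A_3}{\sqrt N}+A_4 .$$

This is smallest at $K=N$, where $U-A_4=O(N^{-1/2})$. The bound of [1] gives $N^{-1/4}$ at best. The trade-off in the sharper bound thus comes from the growth of the head class with $K$.

## 4 Justification and Application

We now show that these rates cannot be improved. A *procedure* is any possibly randomized rule that knows the model and selects $\hat h\in\mathcal H$ from $S^p$. In both theorems $\tilde{\mathcal F}$ has one element, so all of the downstream error comes from the representation.

### 4.1 Can the bound be improved?

> **Theorem 4.1.** Let $n\ge1$, $K\ge2$, $B\ge4$ and $G\ge\Gamma\ge2B$. There is a model with $|\tilde{\mathcal F}|=1$ whose class $\mathcal F\circ\mathcal H$ has parameters at most $G,\Gamma,B$, and which has the following property. For every procedure, some pair $(\mathcal D,\tilde{\mathcal P})$ satisfies Assumption 2 with $\nu_1\equiv1$, $\nu_0\equiv0$, and
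> $$\mathbb E\,\mathcal E_d(\hat h)\gtrsim\min\Big\{B,\ \frac{\min\{G,\ \Gamma\sqrt{\min\{B,\log K\}}\}}{\sqrt{nK}}\Big\}.$$

Since $\mathcal E_p\le B$ always holds, this matches Theorem 3.1 simultaneously in $n,K,G,\Gamma$ and $B$ whenever $B\lesssim\log K$. That range includes every model whose predicted probabilities are at least $K^{-O(1)}$.

### 4.2 Is the trade-off unavoidable?

Let $\mathfrak L$ be the collection of models and pairs $(\mathcal D,\tilde{\mathcal P})$ such that:

- $|\mathcal H|=2$, $|\tilde{\mathcal F}|=1$, and the heads are linear with $W$ convex and $\beta=R=1$;
- Assumption 2 holds for every number of classes, with $\nu_1\equiv1$, $\nu_0(\mathcal D)=0$, and $M_0,C_0$ at most a fixed, sufficiently large absolute constant.

> **Theorem 4.2.** For all $n\ge1$ and $K\ge2$,
> $$\inf_{\text{procedures}}\ \sup_{\mathfrak L}\ \mathbb E\,\mathcal E_d(\hat h)\asymp\frac1{\sqrt n}+\frac1{\sqrt K}.$$
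> Empirical risk minimization attains this rate.

The learner here only has to choose between two extractors, and it is not charged for errors in the pre-training heads. Even so, the first term persists as $K\to\infty$. We construct two problems with opposite best extractors whose datasets have exactly the same distribution for every $K$.

**Choosing the number of classes.** For a budget $N=nK$, the best worst-case rate over $\mathfrak L$ is therefore $N^{-1/4}$. It is attained if and only if $K$ is of order $\sqrt N$. The design rule suggested in [1] is thus minimax optimal on this collection.

## 5 Related Work

The closest work is [1], whose model, transfer assumption and three-step reduction we retain. Zhao, Chen and Du [2], building on [7], obtain an $N^{-1/2}$ pre-training rate, up to a logarithm, for realizable i.i.d. data. They use vector contraction [3], so their bound contains the complexity of all $K$ outputs.

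Lei et al. [4] reduce the dependence on $K$ for kernel classes through sup-norm covers on input-label pairs. Foster and Rakhlin [5] and Reeve and Kabán [6] give related inequalities for general classes. These results apply to more general losses. They also use worst-case complexity at one sample size, whereas $G$ and $\Gamma$ are uniform in the sample size. In our notation, the complexity terms compare as follows.

| Method | Complexity term | Linear heads with $\beta,R,G(\mathcal H)$ fixed |
|---|---|---|
| Zhang et al. [1] | $G/\sqrt n$ | $K/\sqrt n$ |
| Vector contraction [3] | $G/\sqrt N$ | $\sqrt{K/n}$ |
| Sup-norm covering [4] | $\Gamma\log^{3/2}(NK)/\sqrt N$ | $\log^{3/2}(NK)/\sqrt n$ |
| Theorem 3.1 | $\min\{G,\kappa\Gamma\}/\sqrt N$ | $1/\sqrt n$ |

Upper bounds with separate terms for the number of tasks or classes and for their size appear in learning-to-learn [8] and few-shot transfer [9]. Hanneke and Kpotufe [10] show, in a different multitask model, that adding tasks need not help.

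Our proofs borrow several ideas. We use the entropy theorems of Rudelson and Vershynin [11], and we pass from complexity to shattering and back as in [5, 12]. Writing mutual information as cumulative prediction risk is classical [13]. So is the exchangeability of a parameter with a posterior sample, known as the Nishimori identity. Theorem 4.2 uses the Gilbert–Varshamov construction and the standard link between linear codes and limited independence [14].

## 6 Conclusion

We improved the pre-training term of [1] by a factor of order at least $\sqrt K$, and proved the new rate optimal when the loss oscillates by $O(\log K)$. If the complexity of the model does not grow with $K$, the bound always favors more classes. If each class has its own linear head, the two diversities must be balanced in the worst case, whichever algorithm is used.

## A Appendix

### A.1 Limitations

When $B\gg\log K$, Theorems 3.1 and 4.1 differ by a factor of at most $C\log(e+B/\log K)$, and we do not close this gap. Assumption 2 is inherited from [1] and is not derived in general. The lower bounds are worst-case statements about procedures that select from $\mathcal H$. The $n^{-1/2}$ lower bound uses feature dimension $64n$ and a polytope $W$, so faster rates may hold for more special heads. We report no experiments.

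### A.2 Proofs of theoretical results

#### A.2.1 Tools

In A.2.1 and A.2.2, for $a\in\mathbb R^m$ and finite $A\subset\mathbb R^m$, write
$$\|a\|^2=\frac1m\sum_ia_i^2,\qquad \omega(A)=\frac1{\sqrt m}\,\mathbb E\max_{a\in A}\sum_i\gamma_ia_i.$$
We use symmetrization, scalar contraction, the Sudakov–Fernique comparison and Sudakov minoration in their standard forms [15]. Gaussian concentration gives

$$\omega\Big(\bigcup_{l\le M}A_l\Big)\le\max_l\omega(A_l)+r\sqrt{2\log M}\quad\text{if every element has norm at most }r.\tag{1}$$

A set of points is *$t$-shattered* by a function class $A$ if there are levels $\theta_i$ such that, for each sign vector $\sigma$, some $a\in A$ has $\sigma_i(a(i)-\theta_i)\ge t/2$ on the whole set. Let $\operatorname{fat}_t(A)$ be the largest size of such a set. We need two results of [11].

First, Theorem 1.2 of [11], combined with Dudley's inequality, gives

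$$\omega(A)\lesssim\int_0^\infty\sqrt{\operatorname{fat}_t(A)}\,dt.\tag{2}$$

Second, Theorem 4.4 of [11] implies the following. Let $A$ be bounded by $1$ on at most $k$ points, let $0<t<1/2$, and let $\max\{1,\operatorname{fat}_{ct}(A)\}\le D\le k$. If $M$ elements of $A$ are $t$-separated in the sup norm, then

$$\log M\lesssim D\log^2\big(e^2k/(Dt)\big).\tag{3}$$

**Lemma A.1.** For all fixed $x_1,\dots,x_m$, we have $\mathbb E\sup_g\sum_{i,j}\gamma_{ij}g_j(x_i)\le G\sqrt m$. Also $\Gamma\le G$ and $B\le\min\{M_\ell,\,2\sqrt{2\pi}\,\Gamma\}$.

*Proof.* It suffices to treat finite subclasses. Draw $k$ indices uniformly from $[m]$, with counts $k_i$. Merging the Gaussians of repeated indices gives
$$\mathbb E\max_g\sum_{i,j}\sqrt{k_i/k}\,\gamma_{ij}g_j(x_i)\le G.$$
The first claim follows by dominated convergence as $k\to\infty$. Integrating out the $\gamma_{ij}$ with $j\ne j_i$ gives $\Gamma\le G$, by Jensen's inequality.

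The case $m=1$ in the definition of $\Gamma$ gives $|g_j(x)-g'_j(x)|\le\sqrt{2\pi}\,\Gamma$. The bounds on $B$ follow because $\ell$ is nonnegative and $2$-Lipschitz in the sup norm. ∎

**Lemma A.2.** Let $A$ be a class bounded by $b$ on a finite probability space. Let $q\ge2$, $0<\lambda\le b$ and $D\ge\max\{1,\operatorname{fat}_{c\lambda}(A)\}$. If $M$ elements of $A$ are $\lambda$-separated in $L_q$, then $\log M\lesssim Dq^2\log^2(4b/\lambda)$.

*Proof.* We may assume $x=(\log M)/D>1$. Any two of the elements differ by more than $\lambda/2$ on a set of measure at least
$$\frac{\lambda^q-(\lambda/2)^q}{(2b)^q}\ge\eta:=\Big(\frac\lambda{4b}\Big)^q.$$
Draw $k=\lceil2\log M/\eta\rceil$ points. With probability at least $1-\binom M2e^{-\eta k}>0$, every pair is $\lambda/2$-separated on them. Applying (3) to $A/b$ with $t=\lambda/(4b)$ gives $x\lesssim\log^2(Cxb/(\eta\lambda))$. Hence $x\lesssim\log^2(Cb/(\eta\lambda))\lesssim q^2\log^2(4b/\lambda)$. ∎

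#### A.2.2 Proof of Theorem 3.2

We may take $\mathcal G$ finite and $\Gamma>0$. The gradient of $\ell$ has Euclidean norm at most $\sqrt2$. Sudakov–Fernique and Lemma A.1 therefore give the bound $\sqrt2\,G$. It remains to prove the bound $C\kappa\Gamma$.

**Step I. Center the logits.** Fix $g^*\in\mathcal G$, and let $u_i$ be the softmax of $g^*(x_i)$. To each $g\in\mathcal G$ associate the function on $[m]\times[K]$ given by
$$v(i,j)=(g-g^*)_j(x_i)-(g-g^*)_{y_i}(x_i).$$
Let $V$ be the set of these functions, and write $v_i=v(i,\cdot)$. Define

$$\phi_v(i)=\log\sum_ju_{ij}e^{v(i,j)},\qquad p_{v,i}(j)=u_{ij}e^{v(i,j)-\phi_v(i)}.$$

Then $\phi_v(i)=\ell(g(x_i),y_i)-\ell(g^*(x_i),y_i)$, so we must bound $\omega(\Phi)$ for $\Phi=\{\phi_v:v\in V\}$. The function $\phi_v(i)$ is convex in $v_i$, with gradient $p_{v,i}$.

For all $z_1,\dots,z_k\in[m]\times[K]$, the definition of $\Gamma$ gives

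$$\mathbb E\max_{v\in V}\sum_{l\le k}\gamma_lv(z_l)\le2\Gamma\sqrt k.\tag{4}$$

We record three consequences.

(a) Let $b=\max_{v,z}|v(z)|$. Since $0\in V$, (4) with $k=1$ gives $b\lesssim\Gamma$. Since $g_j-g_y=\ell(g,y)-\ell(g,j)$, we also have $b\le2B$. On the convex hull of $V$ we have $|\phi_v|\le b$ and $p_{v,i}\le e^{2b}u_i$.

(b) We have $\operatorname{fat}_t(V)\lesssim\Gamma^2/t^2$. Indeed, a $t$-shattered set of size $k$ makes the left side of (4) at least $kt/\sqrt{2\pi}$.

(c) For every probability measure $Q$ on $[m]\times[K]$, we have $\mathbb E\max_v\sum_z\sqrt{Q(z)}\,\gamma_zv(z)\le2\Gamma$. For rational $Q$ this is (4) with repeated points, and the general case follows by continuity. By Sudakov–Fernique, any $r$-Lipschitz image of $(V,L_2(Q))$ in $(\mathbb R^m,\|\cdot\|)$ thus has $\omega\le2r\Gamma$.

In particular, for fixed vectors $\zeta_i\in\mathbb R^K$ with $\alpha_i=\sum_j|\zeta_{ij}|$,

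$$\omega\big(\{(\langle\zeta_i,v_i\rangle)_i:v\in V\}\big)\le2\|\alpha\|\,\Gamma.\tag{5}$$

To see this, apply Cauchy–Schwarz and (c) with $Q(i,j)=\alpha_i|\zeta_{ij}|/(m\|\alpha\|^2)$.

Let $\mu(i,j)=u_{ij}/m$. If $b\le1$, then $v\mapsto\phi_v$ is $e^2$-Lipschitz from $L_2(\mu)$ by (a), and (c) finishes the proof. From now on assume $b>1$, so that $\Gamma\gtrsim1$.

**Step II. Bound the shattering dimension of $\Phi$.** We show that

$$\operatorname{fat}_t(\Phi)\lesssim\frac{\Gamma^2}{t^2}\big(1+\min\{t,\log K\}\big)\qquad\text{for all }t>0.\tag{6}$$

Suppose $d\ge1$ indices are $t$-shattered, with witnesses $v^\sigma\in V$. Then $t\le2b\lesssim\Gamma$. Let $P$ be uniform on these indices, let $\sigma$ be uniform on $\{\pm1\}^d$, and put $v=v^\sigma$. Given $v$, draw $Z_1,Z_2,\dots$ independently from
$$Q_v(i,j)=P(i)\,p_{v,i}(j).$$
Let $Z^k=(Z_1,\dots,Z_k)$ have empirical measure $\hat Q_k$. We write $Qw$ for the integral of $w$ under $Q$.

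*The information in the sample.* Let $v'$ be a conditionally independent copy of $v$ given $Z^k$. The triples $(v,v',Z^k)$ and $(v',v,Z^k)$ have the same law. Hence $\mathbb EP\phi_v=\mathbb EP\phi_{v'}$, and for $k\ge1$ we have $\mathbb EQ_vv=\mathbb E\hat Q_kv=\mathbb E\hat Q_kv'$. Therefore

$$\begin{aligned}\mathbb E\,\mathrm{KL}(Q_v\|Q_{v'})&=\mathbb E\big[Q_v(v-v')-P(\phi_v-\phi_{v'})\big]=\mathbb E(\hat Q_k-Q_v)v'\\&\le\mathbb E\max_{w\in V}(\hat Q_k-Q_v)w\lesssim\Gamma/\sqrt k.\end{aligned}$$

The last step is symmetrization, conditionally on $v$, followed by (4). For $k=0$ the expected divergence is at most $2b\lesssim\Gamma$.

By convexity of the divergence,
$$I(v;Z_{k+1}\mid Z^k)=\mathbb E\,\mathrm{KL}\big(Q_v\,\big\|\,\mathbb E[Q_{v'}\mid Z^k]\big)\le\mathbb E\,\mathrm{KL}(Q_v\|Q_{v'}).$$
This information is also at most $\log K$, because the index $i$ in $Z_{k+1}$ is independent of $(v,Z^k)$. The chain rule now gives

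$$I(v;Z^k)\lesssim\min\{\Gamma\sqrt k,\ k\log K\}.\tag{7}$$

*Recovering the signs.* By (4) and Sudakov minoration, $V$ has a partition, determined by $Z^k$, into at most $e^{Ck}$ cells of $L_2(\hat Q_k)$-diameter at most $\Gamma/\sqrt k$. Let $Y$ be the cell containing $v$. Let $v''=v^{\sigma''}$ be a conditionally independent copy of $v$ given $(Z^k,Y)$. It lies in the same cell as $v$.

Convexity gives $\phi_v(i)-\phi_{v''}(i)\le\langle p_{v,i},v_i-v''_i\rangle$. Since $v$ and $v''$ are exchangeable,

$$\begin{aligned}\mathbb EP|\phi_v-\phi_{v''}|&=2\,\mathbb EP(\phi_v-\phi_{v''})_+\le2\,\mathbb EQ_v|v-v''|\\&\le\frac{2\Gamma}{\sqrt k}+2\,\mathbb E\max_{w\in V}(Q_v-\hat Q_k)|v-w|\le\frac{C'\Gamma}{\sqrt k}.\end{aligned}$$

The last step uses symmetrization and scalar contraction conditionally on $v$, and then (4).

Take $k=\lceil(4C'\Gamma/t)^2\rceil\lesssim\Gamma^2/t^2$. Whenever $\sigma_i\ne\sigma''_i$, we have $|\phi_v(i)-\phi_{v''}(i)|\ge t$. The expected fraction of such indices is thus at most $1/4$. Applying Fano's inequality to each independent sign, and using concavity of binary entropy, gives $I(\sigma;\sigma'')\gtrsim d$. By data processing,
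$$d\lesssim I(v;Z^k,Y)\le I(v;Z^k)+Ck.$$
Together with (7), this proves (6).

**Step III. Bound the complexity of small balls.** Let $q=4b$, and let $\|\cdot\|_q$ be the norm of $L_q(\mu)$. Let $H_V(\lambda)$ and $H_\Phi(\lambda)$ be the logarithms of the packing numbers of $(V,\|\cdot\|_q)$ and $(\Phi,\|\cdot\|)$. For $\lambda\le1$, Lemma A.2 with (b) and (6) gives

$$\sqrt{H_V(\lambda)}\lesssim\frac{\Gamma b}\lambda\log\frac{4b}\lambda,\qquad\sqrt{H_\Phi(\lambda)}\lesssim\frac\Gamma\lambda\log\frac{4b}\lambda.\tag{8}$$

For $a,v\in V$, define the Taylor remainder
$$T_a(v)(i)=\phi_v(i)-\phi_a(i)-\langle p_{a,i},v_i-a_i\rangle.$$
Put $\xi=v_i-a_i$, and let $p$ be the gradient at any point of the segment from $a_i$ to $v_i$. By Jensen's inequality and (a),

$$\langle p,\xi^2\rangle\le\langle p,|\xi|^q\rangle^{2/q}\le e^{4b/q}\|\xi\|_{L_q(u_i)}^2=e\,\|\xi\|^2_{L_q(u_i)}.$$

Along the segment, the second derivative of $\phi(i)$ is $\operatorname{Var}_p(\xi)$. The derivative of $p$ has entries $p_j(\xi_j-\langle p,\xi\rangle)$, so its $\ell_1$ norm is at most $\operatorname{Var}_p(\xi)^{1/2}$. Averaging over $i$ and using $q\ge4$, we obtain

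$$\|T_a(v)\|\le2\|v-a\|_q^2,\qquad\big\|(\|p_{v,i}-p_{a,i}\|_{\ell_1})_i\big\|\le2\|v-a\|_q.\tag{9}$$

Let $V(a,\lambda)=\{v\in V:\|v-a\|_q\le\lambda\}$ and
$$\Psi(\lambda)=\max_{a\in V}\ \omega\big(\{T_a(v):v\in V(a,\lambda)\}\big).$$
Cover $V(a,\lambda)$ by at most $e^{H_V(\lambda/2)}$ balls $V(w,\lambda/2)$ with $w\in V(a,\lambda)$. On each ball, use the identity

$$T_a(v)(i)=T_a(w)(i)+\langle p_{w,i}-p_{a,i},\,v_i-w_i\rangle+T_w(v)(i).$$

The first term does not depend on $v$. The second contributes at most $4\lambda\Gamma$ to $\omega$, by (5) and (9). The third contributes at most $\Psi(\lambda/2)$. Hence (1), (8) and (9) give, for $\lambda\le1$,

$$\Psi(\lambda)\le\Psi(\lambda/2)+4\lambda\Gamma+2\lambda^2\sqrt{2H_V(\lambda/2)}\le\Psi(\lambda/2)+C\Gamma\lambda b\log(8b/\lambda).$$

Since $V$ is finite and $\mu$ has full support, $\Psi$ vanishes for small $\lambda$. Summing over $\lambda=2^{-l}b^{-2}$, $l\ge0$, gives $\Psi(b^{-2})\lesssim\Gamma$. Adding back the linear term and using (5), we conclude that

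$$\omega\big(\{\phi_v:v\in V(a,b^{-2})\}\big)\lesssim\Gamma\qquad\text{for every }a\in V.\tag{10}$$

**Step IV. Combine the scales.** Let $\Phi'$ be a maximal $b^{-3}$-separated subset of $\Phi$, and let $\pi(v)\in\Phi'$ be nearest to $\phi_v$. Partition $V$ by the value of $\pi(v)$, and refine the partition using a minimal cover by balls $V(a,b^{-2})$. By (8), both $\log|\Phi'|$ and the logarithm of the number of cells are at most $C\Gamma^2b^6\log^2(4b)$.

The vectors $\phi_v-\pi(v)$ have norm at most $b^{-3}$. By (1) and (10),
$$\omega(\Phi)\le\omega(\Phi')+C\Gamma\log(4b).$$

Now apply (2) to $\Phi'$. For $t\le b^{-4}$, use $\operatorname{fat}_t(\Phi')\le\log_2|\Phi'|\lesssim\Gamma^2b^8$. For $b^{-4}<t\le2b$, use (6). This gives

$$\frac{\omega(\Phi)}\Gamma\lesssim\log(4b)+\int_1^{2b}\frac{\sqrt{1+\min\{t,\log K\}}}t\,dt\lesssim\sqrt{1+\min\{b,\log K\}}\,\log\Big(e+\frac b{\log K}\Big).$$

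Since $b\le2B$, the theorem follows when $B/\log K\le m$. Otherwise $B>\log K$, and we apply (2) directly to $\Phi$. Using (6), $\operatorname{fat}_t(\Phi)\le m$ and $b\lesssim\Gamma$,

$$\omega(\Phi)\lesssim\int_0^{C\Gamma}\min\Big\{\sqrt m,\ \frac{\Gamma\sqrt{1+\log K}}t\Big\}\,dt\lesssim\Gamma\sqrt{1+\log K}\,\log(e+m).\qquad∎$$

#### A.2.3 Proof of Theorem 3.1

**Step I. Bound $\mathcal E_p(\hat h)$.** Condition on $\mathcal P$, so that all $N$ examples are independent. Let $\bar{\mathcal R}_p$ be the empirical risk, and let $g^*$ minimize $\mathcal R_p$ over $\mathcal F\circ\mathcal H$. Empirical optimality gives

$$\mathcal E_p(\hat h)\le X:=\sup_{g\in\mathcal F\circ\mathcal H}\big[(\mathcal R_p-\bar{\mathcal R}_p)(g)-(\mathcal R_p-\bar{\mathcal R}_p)(g^*)\big].$$

Symmetrization needs independence but not identical distributions, and Theorem 3.2 holds for every fixed sample. Hence $\mathbb EX\lesssim\Lambda/\sqrt N$, which is the second claim.

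Replacing one example changes $X$ by at most $2B/N$. By McDiarmid's inequality, $X\le\mathbb EX+2Bs_\delta/\sqrt N$ with probability at least $1-\delta/4$.

**Step II. Bound $\mathcal E_d(\hat h)$.** For each $a\in\{0,1\}$, McDiarmid's inequality gives
$$\nu_a(\mathcal P)\le\nu_a(\mathcal D)+\frac{C_a+M_as_\delta}{\sqrt K}$$
with probability at least $1-\delta/4$. Substitute these bounds and Step I into Assumption 2.

**Step III. Bound the error of the downstream head.** Conditionally on $S^p$, the class $\tilde{\mathcal F}\circ\hat h$ is fixed. The argument of Step I gives
$$\mathcal R_d(\hat f\circ\hat h)-\mathcal R_d(\hat h)\lesssim\frac{\tilde\Lambda+\tilde Bs_\delta}{\sqrt{\tilde N}}$$
with probability at least $1-\delta/4$. Add this to Step II and take a union bound over the four events. ∎

#### A.2.4 Proof of Corollary 3.3

From here on, norms are Euclidean. The logits lie in $[-\beta R,\beta R]$, so $|\ell-\log K|\le2\beta R$ and $B\le4\beta R$.

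Write $\mathsf w(A)=\mathbb E\sup_{a\in A}\langle\gamma,a\rangle$. Maurer's chain rule [16, Theorem 2] states that, for a finite set $Y$, a finite class $F$ of $L$-Lipschitz maps and any $y_0\in Y$,

$$\mathsf w(F(Y))\lesssim L\,\mathsf w(Y)+\operatorname{diam}(Y)\sup_{y\ne y'}\frac{\mathbb E\sup_{f\in F}\langle\gamma,f(y)-f(y')\rangle}{\|y-y'\|}+\mathsf w(F(y_0)).$$

Fix $(x_i,j_i)_{i\le m}$. Apply this to finite subsets of $Y=\{(h(x_i))_i:h\in\mathcal H\}$ and of the linear maps $f_w(y)=(\langle w_{j_i},y_i\rangle)_i$. Here $L\le\beta$ and $\|y\|\le R\sqrt m$ on $Y$. Lemma A.1 gives $\mathsf w(Y)\le G(\mathcal H)\sqrt m$. For every vector $y$,

$$\mathbb E\sup_w\langle\gamma,f_w(y)\rangle\le\beta\sum_j\Big(\sum_{i:j_i=j}\|y_i\|^2\Big)^{1/2}\le\beta\sqrt K\,\|y\|.$$

Thus $\Gamma(\mathcal F\circ\mathcal H)\lesssim\beta\,(G(\mathcal H)+R\sqrt K)$. Since $\kappa\lesssim\sqrt{1+B}$, the corollary follows. ∎

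#### A.2.5 Proof of Theorem 4.1

This proof and the next use finitely many inputs. Every other point of $\mathcal X$ is treated as a copy of one fixed input.

**Step I. Construct the model.** Put
$$J=\Big\lfloor\frac{\Gamma^2}{2B^2}\Big\rfloor\ge2,\qquad r=\Big\lfloor\min\Big\{\frac B4,\ \log_2K,\ \frac{G^2}{\Gamma^2}\Big\}\Big\rfloor\ge1.$$
The inputs are $x=(a,i,s)\in[J]\times[r]\times\{\pm1\}$. Identify $2^r$ of the labels with $\{\pm1\}^r$. Let $o_j=\log K$ for these labels and $o_j=0$ for the rest. For a sign matrix $\sigma\in\{\pm1\}^{J\times r}$ with rows $\sigma_a$, define

$$g^\sigma_j(a,i,s)=o_j+B\,\mathbf 1\{s=\sigma_{ai}\}\,\mathbf 1\{j=\sigma_a\},\qquad h_\sigma(a,i,s)=\big(g^\sigma(a,i,s),\,\sigma_{ai}\big).$$

The only pre-training head returns the first $K$ coordinates. The only downstream head is $z\mapsto(Bz_{K+1}/2,\,-Bz_{K+1}/2)$.

Take $k$ points, of which $k_a$ have first coordinate $a$. The offsets do not affect the complexities, and the maximum over $\sigma$ splits over its rows. For row $a$, it is a maximum of $2^r$ centered Gaussian sums.

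- In the definition of $\Gamma$, different values of $\sigma_a$ use disjoint sets of input-label pairs. The variances add up to at most $B^2k_a$, so the expected maximum is at most $B\sqrt{k_a}$. Hence $\Gamma(\mathcal F\circ\mathcal H)\le B\sqrt J\le\Gamma$.
- In the definition of $G$, each variance is at most $B^2k_a$, so the expected maximum is at most $B\sqrt{2rk_a}$. Hence $G(\mathcal F\circ\mathcal H)\le B\sqrt{2Jr}\le G$.

Call $\sigma$ *active* at $(a,i,s)$ if $s=\sigma_{ai}$. The softmax normalizer is a constant $Z_0\in[K,(2^r+1)K]$ when $\sigma$ is inactive, and $Z_1=Z_0+K(e^B-1)$ when it is active. Thus
$$e^B/(2^r+1)\le Z_1/Z_0\le e^B.$$
The possible values of $\ell(g^\sigma(x),y)+o_y$ are $\log Z_1-B$, $\log Z_0$ and $\log Z_1$, so the oscillation is at most $B$.

Activity raises the loss, averaged over the $K$ labels, by
$$\Delta=\log(Z_1/Z_0)-B/K\in[B/5,\,B].$$
Here we used $\log(2^r+1)\le r\log3\le0.275B$ and $K\ge2$.

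**Step II. Construct the distributions.** Let $\varepsilon=\frac13\min\{1,\sqrt{Jr/N}\}$. For a sign matrix $\tau$, let $\mathcal D$ be the point mass at
$$P_\tau(a,i,s)=\frac{1-\varepsilon\tau_{ai}s}{2Jr}.$$
Let $\rho(\sigma,\tau)$ be the fraction of entries where $\sigma$ and $\tau$ differ. Then $\sigma$ is active with probability $(1-\varepsilon)/2+\varepsilon\rho(\sigma,\tau)$. Hence $\mathcal E_p(h_\sigma)=\varepsilon\Delta\,\rho(\sigma,\tau)$.

Downstream, draw $(a,i,s)$ uniformly and a label $y\in\{\pm1\}$ with mean $\varepsilon\Delta\tau_{ai}/B$. The loss is $\log(1+e^{-By\sigma_{ai}})$, whose two values differ by $B$. Therefore $\mathcal E_d(h_\sigma)=\mathcal E_p(h_\sigma)$, and Assumption 2 holds as claimed.

**Step III. Apply Assouad's argument.** The $N$ inputs are i.i.d. from $P_\tau$, and the labels are fixed. If $\tau$ and $\tau'$ differ in one entry, then
$$\mathrm{KL}(P_\tau^N\|P_{\tau'}^N)=\frac{N\varepsilon}{Jr}\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3N\varepsilon^2}{Jr}\le\frac13.$$
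By Pinsker's inequality, the total variation distance is below $1/2$. For uniform $\tau$, every procedure therefore gets each entry wrong with probability at least $1/4$. So for some $\tau$,
$$\mathbb E\,\mathcal E_d(\hat h)\ge\varepsilon\Delta/4\gtrsim\min\{B,\ \Gamma\sqrt{r/N}\}.$$
Substituting the value of $r$ finishes the proof. ∎

#### A.2.6 Proof of Theorem 4.2

For two extractors bounded by $1$, we have $G(\mathcal H)\le1$. Theorem 3.1 and Corollary 3.3 give $\mathbb E\mathcal E_p(\hat h)\lesssim n^{-1/2}$, and Assumption 2 gives $\mathbb E\nu_0(\mathcal P)\lesssim K^{-1/2}$. This proves the upper bound. For the lower bound, it suffices to obtain each term separately.

**Step I. Reduce to testing.** Inputs are pairs $x=(x^0,x^1)$ of signed basis vectors of $\mathbb R^d$, and $h_a(x)=x^a$. There are two problems, indexed by $\theta\in\{0,1\}$.

The downstream head is $z\mapsto(z_1/2,-z_1/2)$, and the downstream label $y$ is a uniform sign. Set $x^\theta=ye_1$. Set $x^{1-\theta}=-ye_1$ with probability $\varepsilon$, and $x^{1-\theta}=ye_1$ otherwise. Since $\log(1+e)-\log(1+e^{-1})=1$, we have $\mathcal E_d(h_\theta)=0$ and $\mathcal E_d(h_{1-\theta})=\varepsilon$.

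The transfer inequality in Assumption 2 thus holds with $\nu_1\equiv1$ as soon as

$$\mathcal R_p(h_{1-\theta})-\mathcal R_p(h_\theta)\ge\varepsilon-\nu_0(\mathcal P).\tag{11}$$

If the two laws of $S^p$ are within total variation $1/2$, every procedure has expected excess risk at least $\varepsilon/4$ on one of the problems. We check Assumption 2 for an arbitrary number $K'$ of classes.

**Step II. Obtain the term $n^{-1/2}$.** Let $d=64n$, and choose $r$ with $(64e)^n<2^r\le2(64e)^n$. Since $\sum_{i\le n}\binom di\le(64e)^n$, we can greedily choose $a_1,\dots,a_d\in\mathbb F_2^r$ so that any $n$ of them are linearly independent. The set
$$\mathcal C=\big\{((-1)^{\langle z,a_i\rangle})_{i\le d}:z\in\mathbb F_2^r\big\}$$
is a subgroup of $\{\pm1\}^d$. Under the uniform distribution on $\mathcal C$, or on any coset, any $n$ coordinates are independent uniform signs.

We have $|\mathcal C|\le2(64e)^n<e^{d/8}$. By Hoeffding's inequality and a union bound, some sign vector has inner product below $d/2$ with every element of $\mathcal C$. The same then holds throughout its coset $\mathcal C'$. Take $W=\operatorname{conv}(\mathcal C)/\sqrt d$.

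To draw a class in problem $\theta$, choose $s^\theta\in\mathcal C$ and $s^{1-\theta}\in\mathcal C'$ uniformly and independently. An example of this class is $(s^0_Ie_I,\,s^1_Ie_I)$, with $I$ uniform on $[d]$. The $n$ examples reveal at most $n$ coordinates of each sign vector. The law of $S^p$ therefore does not depend on $\theta$.

Under $h_a$, class $j$ has mean feature $\mu_j^a=s_j^a/d$. Let bars denote averages over the $K'$ classes. Then

$$\mathcal R_p(h_a)-\log K'=\min_{w_1,\dots,w_{K'}\in W}\Big[-\frac1{K'}\sum_j\langle w_j,\mu^a_j\rangle+\mathbb E_x\log\frac1{K'}\sum_je^{\langle w_j,x^a\rangle}\Big],$$

where $x$ follows the mixture of the classes. All logits lie in $[-d^{-1/2},d^{-1/2}]$. By Jensen's inequality and Hoeffding's lemma, the second term lies between $\langle\bar w,\bar\mu^a\rangle$ and $\langle\bar w,\bar\mu^a\rangle+1/(2d)$.

Also, $\max_{w\in W}\langle w,\mu_j^a\rangle$ equals $1/\sqrt d$ for $a=\theta$, and is at most $1/(2\sqrt d)$ for $a=1-\theta$. Hence

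$$\mathcal R_p(h_{1-\theta})-\mathcal R_p(h_\theta)\ge\frac1{2\sqrt d}-\frac1{2d}-\|\bar\mu^0\|-\|\bar\mu^1\|.$$

This gives (11) with $\varepsilon=1/(4\sqrt d)=1/(32\sqrt n)$ and $\nu_0(\mathcal P)=\|\bar\mu^0\|+\|\bar\mu^1\|$. Replacing one class changes $\nu_0$ by at most $4/K'$. The $\mu_j^a$ are independent, centered and of norm at most $1$, so $\mathbb E\nu_0\le2/\sqrt{K'}$. Both problems therefore belong to $\mathfrak L$.

**Step III. Obtain the term $K^{-1/2}$.** Let $d=1$ and $W=[-1,1]$. Each class is a point mass at some $(s^0,s^1)\in\{\pm1\}^2$. Let $\hat\alpha_a$ be the fraction of classes with $s^a=1$.

By convexity and symmetry, some optimal head for $h_a$ has one weight $w_+$ for these classes and one weight $w_-$ for the rest. The risk is nonincreasing in $w_+-w_-$, so we may take $w_\pm=\pm1$. Thus $\mathcal R_p(h_a)=\log K'+\psi(\hat\alpha_a)$, where

$$\psi(\alpha)=\alpha\log\big(\alpha+(1-\alpha)e^{-2}\big)+(1-\alpha)\log\big(1-\alpha+\alpha e^{-2}\big).$$

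This function is smooth on $[0,1]$, and $\psi'(0)=-3+e^{-2}$. So there are absolute constants $L$ and $\alpha_*\in(0,1/4]$ with $|\psi'|\le L$ on $[0,1]$ and $\psi'\le-1$ on $[0,2\alpha_*]$.

Put $\varepsilon=\alpha_*/(4\sqrt K)$. In problem $\theta$, draw the two signs independently, with $\Pr(s^\theta=1)=\alpha_*+\varepsilon$ and $\Pr(s^{1-\theta}=1)=\alpha_*$. Then (11) holds with
$$\nu_0(\mathcal P)=L\sum_{a\in\{0,1\}}|\hat\alpha_a-\mathbb E\hat\alpha_a|.$$
This changes by at most $2L/K'$ when one class is replaced, and its mean is at most $L/\sqrt{K'}$. Both problems again belong to $\mathfrak L$.

Finally, $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le(p-p')^2/(p'(1-p'))$. With $K$ classes, the divergence between the two laws of $S^p$ is therefore at most $4K\varepsilon^2/\alpha_*\le1/16$. Pinsker's inequality and Step I give the lower bound $\varepsilon/4\gtrsim K^{-1/2}$. ∎
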